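# Limits of Matrix Mean Certificates in the Bernstein Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harris and Parrilo proposed a positivity test for polynomial matrices that bounds each Bernstein coefficient by a matrix geometric mean of its neighbors. We show that the test accepts indefinite matrices in every size $n\ge2$ and degree $d\ge3$, and that no smaller positive constants repair it. We then bound every repair that keeps the off-diagonal blocks of the underlying tridiagonal certificate symmetric, as all matrix means do. For positive semidefinite $P$ with a moving kernel, we find the asymptotic number of intervals in the best partition certifying $P+\delta I$ as $\delta\to0$. It has order $\delta^{-1/2}$. The best symmetric choice saves less than $40\%$ over checking the coefficients, and its saving tends to $1-\sqrt3/2\approx13.4\%$ as $d\to\infty$. With unrestricted tridiagonal blocks and $d\ge4$, the sharp worst-case order drops to $\delta^{-1/6}$ for $n=2$ and $\delta^{-1/4}$ for $n\ge3$.

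## 1 Introduction

Fix $d\ge3$, let $b_i^d(x)=\binom di x^i(1-x)^{d-i}$, and consider
$$P(x)=\sum_{i=0}^d b_i^d(x)P_i$$
with real symmetric $n\times n$ coefficients. Let $\mathcal P_d^n$ be the set of such $P$ that are positive semidefinite on $[0,1]$. Let $\mathcal{NB}_d^n$ be the subset on which every $P_i\succeq0$. Harris and Parrilo [HP] proposed the less restrictive test
$$P_0,P_d\succeq0,\qquad P_i\succeq-\gamma_i\,\big((P_{i-1})_+\#(P_{i+1})_+\big)\quad(0<i<d).\tag{1}$$
Here $X_+$ is the positive part of $X$, $\#$ is the matrix geometric mean, and the $\gamma_i>0$ are explicit constants. The test comes from a block tridiagonal certificate,
$$P(x)=\sum_{j=0}^{d-2}b_j^{d-2}(x)\Big[(1-x)^2A_j+x(1-x)(X_j+X_j^T)+x^2B_j\Big],\qquad\begin{pmatrix}A_j&X_j\\X_j^T&B_j\end{pmatrix}\succeq0,\tag{2}$$
in which each $X_j$ is set to a multiple of a geometric mean. Two sets describe what other choices could achieve.

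**Definition 1.** $\mathcal{TB}_d^n$ ("Tridiagonal Bernstein") is the set of all $P$ of the form (2).

**Definition 2.** $\mathcal{SB}_d^n$ ("Symmetric Bernstein") is the set of all $P$ of the form (2) with every $X_j$ symmetric.

Any certificate obtained from [HP, Lemma 4] with symmetric decision variables lies in $\mathcal{SB}$. This holds whether they come from a mean, from another formula, or from a semidefinite program.

Such tests serve as stopping rules for subdivision. We therefore measure a test $S$ by $N_S(P,\delta)$, the least number of intervals in a partition of $[0,1]$ such that $S$ accepts $P+\delta I$ on each interval. We prove three results.

1. **The test (1) is invalid for matrices.** Theorem 4 of [HP] asserts that (1) implies $P\in\mathcal P_d^n$. This fails for all $n\ge2$ and $d\ge3$, however small the positive constants $\gamma_i$ are (Theorem 1). The scalar theorems of [HP] are unaffected.

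2. **Symmetric choices gain only a constant factor.** Suppose $P\in\mathcal P_d^n$ is singular on $[0,1]$ and its kernel moves with $x$. Then $N_{\mathcal{NB}}$ and $N_{\mathcal{SB}}$ are both asymptotic to positive multiples of $\delta^{-1/2}$ (Theorem 2). Their limiting ratio $N_{\mathcal{SB}}/N_{\mathcal{NB}}$ depends only on $d$. It exceeds $3/5$ and tends to $\sqrt3/2$ as $d\to\infty$ (Theorem 3).

3. **Nonsymmetric choices change the exponent.** For $d\ge4$, the worst-case order of $N_{\mathcal{TB}}$ is exactly $\delta^{-1/6}$ when $n=2$ and $\delta^{-1/4}$ when $n\ge3$ (Theorem 4).

The geometric mean was chosen in [HP] because it is the largest symmetric off-diagonal block. Our results show that the restriction to symmetric blocks is what limits the worst-case rate.

### 1.1 Related work

The closest work besides [HP] is by Quarez [Q]. He proved that a positive definite polynomial matrix is piecewise a sum of nonnegative polynomials times constant positive semidefinite matrices. He also observed that $(x,1)^T(x,1)$ has no such representation, even locally, and he raised the problem of estimating the number of pieces. Theorem 2 gives that number asymptotically in one variable, for weights of degree at most $d$ and a moving kernel. Farenick and McBurney [FM] study the same obstruction on the circle under the name of entanglement. The argument of Lemma 1 is known from the separability of $2\times N$ quantum states [KCKL].

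The constant in Theorem 2 is the least second moment of a positive polynomial operator. That it is at least of order $d^{-2}$ goes back to Korovkin [K]. For tridiagonal certificates we find a factor $3/4$ relative to $\mathcal{NB}$. The same factor describes squeezing by a superposition of two oscillator states [WKBB].

Upper bounds for region division in robust semidefinite programming are given by Oishi [O]. Integral bounds on subdivision cost appear in [BGT]. The $\delta^{-1/4}$ upper bound uses the standard device of treating a low-degree approximant exactly [CL]. We know of no earlier correction to (1), and no earlier version of the counts in Theorems 2–4.

## 2 Preliminaries

### 2.1 Notation

We drop the indices $d,n$ when they are clear. The norm $\|P\|$ is the largest spectral norm of a Bernstein coefficient. Thus $\|P(x)\|\le\|P\|$ on $[0,1]$, and $P+\|P\|I\in\mathcal{NB}$. We put $E=\operatorname{diag}(0,1)$.

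The *restriction* of $P$ to $[a,a+h]\subset[0,1]$ is $P_{a,h}(u)=P(a+hu)$. A set $S$ *accepts* $P$ on this interval if $P_{a,h}\in S$. The cone $\mathcal{TB}$ is generated by the terms $b_j^{d-2}\ell\ell^T$, where $\ell(x)$ is an affine vector. It contains $\mathcal{NB}$, and it is preserved by restriction, by congruence, and by $x\mapsto1-x$.

We use the matrix Markov–Lukács theorem.

**Fact 1** ([DS]). Every $P\in\mathcal P_d^n$ is a finite sum of terms $\omega\,ww^T$, where $w$ is a real polynomial vector and $\deg\omega+2\deg w\le d$. Here $\omega\in\{1,x(1-x)\}$ for even $d$, and $\omega\in\{x,1-x\}$ for odd $d$.

In particular, $\mathcal P_3^n\subset\mathcal{TB}_d^n$.

**Subdivision.** A successful run of bisection with stopping rule $S$ produces a partition, so it ends with at least $N_S(P,\delta)$ intervals. Our comparisons of constants always concern best partitions.

For $P\in\mathcal P_d^n$, the restriction $P_{a,h}$ is within $O(h^2)$ of $(1-u)P(a)+uP(a+h)\in\mathcal{NB}$. Hence there is $c=c(P)>0$ such that
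$$\mathcal{NB}\text{ accepts }P+\delta I\text{ on every interval of length at most }c\sqrt\delta.\tag{3}$$

### 2.2 Separable polynomial matrices

**Definition 3.** A closed convex cone $K$ is *admissible* if $\mathcal{NB}_d^1\subset K\subset\mathcal P_d^1$ and $K$ is preserved by restriction. Then $\operatorname{Sep}^n(K)$ is the set of finite sums of terms $p(x)vv^T$ with $p\in K$ and $v\in\mathbb R^n$.

The cone $\operatorname{Sep}^n(K)$ is closed, because it is generated by a compact set on which $\int_0^1\operatorname{tr}P=1$. It contains $\mathcal{NB}_d^n=\operatorname{Sep}^n(\mathcal{NB}_d^1)$ and is preserved by restriction. For any constant $n\times m$ matrix $V$, the map $P\mapsto V^TPV$ sends it into $\operatorname{Sep}^m(K)$. The cones $\mathcal{NB}_d^1$, $\mathcal{SB}_d^1=\mathcal{TB}_d^1$ and $\mathcal P_d^1$ are admissible.

**Lemma 1.** $\mathcal{SB}_d^n=\operatorname{Sep}^n(\mathcal{SB}_d^1)$.

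*Proof.* The inclusion $\supset$ is immediate. For the converse, take one block $(A,X,B)$ of (2) with $X$ symmetric. Positivity of the block gives $\ker A\subset\ker X$. After a congruence we may therefore assume $A=I_r\oplus0$ and $X=\operatorname{diag}(\xi_1,\dots,\xi_r,0,\dots,0)$. The Schur complement gives $B\succeq X^2$. The bracket in (2) then equals
$$\sum_{k\le r}(1-x+\xi_kx)^2e_ke_k^T+x^2(B-X^2),$$
which has the required form. ∎

The counts for all these cones are governed by the matrix
$$M_\varepsilon(x)=\begin{pmatrix}1&x\\x&x^2+\varepsilon\end{pmatrix}.$$
Its Bernstein coefficients satisfy
$$U_i(M_\varepsilon)_iU_i^T=\operatorname{diag}\big(1,\,d^2(\varepsilon-v_i)\big),\qquad U_i=\begin{pmatrix}1&0\\-i&d\end{pmatrix},\quad v_i=\frac{i(d-i)}{d^2(d-1)}.\tag{4}$$

**Definition 4.** For admissible $K$, let $\varepsilon(K)$ be the least $\varepsilon\ge0$ with $M_\varepsilon\in\operatorname{Sep}^2(K)$. We write $\varepsilon_{\mathcal{NB}}$, $\varepsilon_{\mathcal{SB}}$ and $\varepsilon_{\mathcal P}$ for the three cones above.

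By (4),
$$\varepsilon_{\mathcal{NB}}=\frac{\lfloor d^2/4\rfloor}{d^2(d-1)}\le\frac1{3d}.\tag{5}$$

**Lemma 2.** If $\varepsilon>\varepsilon(K)$, there are finitely many $p_k\in K$ and $t_k\in\mathbb R$ with
$$\sum p_k=1,\qquad\sum t_kp_k=x,\qquad\sum t_k^2p_k=x^2+\varepsilon.$$

*Proof.* For large $\varepsilon'$, the coefficients of $M_{\varepsilon'}$ are positive definite, so $M_{\varepsilon'}$ is interior to $\operatorname{Sep}^2(K)$. By convexity, so is $M_\varepsilon$. The terms $p\,(1,t)^T(1,t)$ generate a dense convex subcone, and such a subcone contains the interior. ∎

## 3 The cubic case

Both the failure of (1) and the gain available to a valid symmetric choice can be seen for $2\times2$ cubics. For $d=3$, the constants of [HP] are $\gamma_1=\gamma_2=2/\sqrt3$. Recall that $(cI)\#B=\sqrt c\,B^{1/2}$.

**Example 1.** Let
$$P_0=P_3=3I,\qquad P_1=\begin{pmatrix}1&24\\24&1\end{pmatrix},\qquad P_2=\begin{pmatrix}90000&0\\0&-4\end{pmatrix}.$$
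The two nontrivial inequalities in (1) concern the matrices
$$P_1+2(P_2)_+^{1/2}=\begin{pmatrix}601&24\\24&1\end{pmatrix},\qquad P_2+2(P_1)_+^{1/2}=\begin{pmatrix}90005&5\\5&1\end{pmatrix}.$$
Both are positive definite, so (1) holds strictly. Yet the lower right entry of $P(1/2)$ is $(3+3-12+3)/8=-3/8$.

The proof of [HP, Theorem 4] takes the mean to be zero when a neighboring coefficient is indefinite. A negative scalar does have zero positive part, but an indefinite matrix does not. One obtains a valid test by keeping the same means and checking the block inequalities of [HP, Lemma 4] directly. That test lies in $\mathcal{SB}$.

**Example 2.** Put $u=2x-1$, $\Sigma=\operatorname{diag}(1,-1)$, and $Q(u)=A+2uX+u^2B$, where
$$A=\begin{pmatrix}1&1/3\\1/3&1/5\end{pmatrix},\qquad X=\begin{pmatrix}10/9&2/3\\2/3&0\end{pmatrix},\qquad B=\begin{pmatrix}20/9&0\\0&1\end{pmatrix}.$$
Since $A=XB^{-1}X$, the proof of Lemma 1 writes $Q$ as a sum of squares of affine functions times constant matrices $vv^T$. Moreover,
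$$(1-x)Q(u)+x\,\Sigma Q(-u)\Sigma=\begin{pmatrix}1&u\\u&u^2+1/5\end{pmatrix},$$
which is congruent to $M_{1/20}(x)$. So for cubics $\varepsilon_{\mathcal{SB}}\le1/20$, whereas $\varepsilon_{\mathcal{NB}}=1/9$.

## 4 Arbitrary degree

### 4.1 Smaller constants do not help

**Theorem 1.** Let $n\ge2$ and $d\ge3$, and let $\gamma_1,\dots,\gamma_{d-1}$ be any positive numbers. Some $P$ satisfies (1) although $P(1/2)$ has a negative eigenvalue.

*Proof.* By adding an identity block, it suffices to treat $n=2$. Take $P_i=I$ for $i\ne1,2$, and
$$P_1=\begin{pmatrix}1&s^2-1\\s^2-1&1\end{pmatrix},\qquad P_2=\operatorname{diag}\big(t^2,\,1-\gamma_2s/2\big),$$
where $s^2>2$, $\gamma_2s>2$ and $t>0$. Then $(P_2)_+^{1/2}=\operatorname{diag}(t,0)$, and every entry of $(P_1)_+^{1/2}$ equals $s/2$. The conditions in (1) for $i=1,2$ become
$$\begin{pmatrix}1+\gamma_1t&s^2-1\\s^2-1&1\end{pmatrix}\succeq0,\qquad\begin{pmatrix}t^2+\gamma_2s/2&\gamma_2s/2\\\gamma_2s/2&1\end{pmatrix}\succeq0,$$
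and the other conditions hold automatically. The lower right entry of $P(x)$ is $1-(\gamma_2s/2)b_2^d(x)$. Choose $s$ so large that this is negative at $x=1/2$. Then choose $t$ so large that both conditions hold. ∎

### 4.2 Counting intervals

For $P\in\mathcal P_d^n$, define
$$\kappa(x)=\max\big\{\tfrac12z^TP''(x)z:\ P(x)z=0,\ |z|\le1\big\},\qquad L(P)=\int_0^1\sqrt{\kappa(x)}\,dx.$$
The function $\kappa$ is nonnegative and upper semicontinuous. The rank of $P(x)$ is maximal off a finite set $Z$. Off $Z$, the orthogonal projection $\Pi(x)$ onto $\ker P(x)$ is smooth, and $\kappa$ is continuous. We say that $P$ has a *moving kernel* if $\Pi'\not\equiv0$ there.

Let $a\notin Z$, $z\in\ker P(a)$ and $y=-\Pi'(a)z$. Differentiating $P(x)\Pi(x)z=0$ once and twice gives, at $x=a$,
$$P'z=Py,\qquad z^TP'z=0,\qquad\tfrac12z^TP''z=y^TP'z=y^TPy.\tag{6}$$
The identity $\Pi^2=\Pi$ gives $\Pi'=\Pi'\Pi+\Pi\Pi'$ and $\Pi\Pi'\Pi=0$. Thus $y$ is orthogonal to $\ker P(a)$, and $\kappa(a)=0$ if and only if $\Pi'(a)=0$. So $L(P)>0$ exactly when $P$ has a moving kernel. For example, $L(M_0)=\log(1+\sqrt2)$.

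**Theorem 2.** For every admissible $K$ and every $P\in\mathcal P_d^n$,
$$\lim_{\delta\to0}\sqrt\delta\;N_{\operatorname{Sep}^n(K)}(P,\delta)=\sqrt{\varepsilon(K)}\;L(P).$$

*Proof.* First we prove the lower bound, for which we may assume $\varepsilon(K)>0$. Fix $0<\varepsilon<\varepsilon(K)$. Let $J\subset[0,1]\setminus Z$ be a finite union of compact intervals on which $\kappa>0$. For $a\in J$, take a unit vector $z$ attaining $\kappa(a)$, and set
$$y=-\Pi'(a)z,\qquad h=h(a)=\sqrt{\frac{\delta}{\varepsilon\kappa(a)}},\qquad V=\frac{1}{\sqrt{\kappa(a)}}\begin{pmatrix}y&z/h\end{pmatrix}.$$
Taylor expansion and (6) give, uniformly in $a\in J$,
$$V^T\big(P(a+hu)+\delta I\big)V=M_\varepsilon(u)+O(\sqrt\delta).$$
The cone $\operatorname{Sep}^2(K)$ is closed and omits $M_\varepsilon$. So for small $\delta$, no interval $[a,a+h(a)]$ with $a\in J$ is accepted.

Acceptance passes to subintervals. An accepted interval therefore meets each component of $J$, if at all, in an interval $[a,a']$ with $a'-a<h(a)$. The integral of $\sqrt\kappa$ over $[a,a']$ is at most $(1+o(1))\sqrt{\delta/\varepsilon}$. A partition into $N$ intervals cuts $J$ into at most $N+O(1)$ pieces, so
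$$\liminf_{\delta\to0}\sqrt\delta\,N\ge\sqrt\varepsilon\int_J\sqrt\kappa.$$
Now let $J$ exhaust $\{\kappa>0\}\setminus Z$ and let $\varepsilon\uparrow\varepsilon(K)$.

Next we prove the upper bound. Fix $\varepsilon>\varepsilon(K)$, a number $\eta>0$, and a continuous function $\varphi>\kappa$. Take $p_k,t_k$ from Lemma 2. For unit vectors $z$, the quantity $\varphi(x)-\frac12z^TP''(x)z$ is positive wherever $z^TP(x)z=0$. By compactness, as in Finsler's lemma, all sufficiently small $\tau\ge0$ satisfy
$$P(x)+\tau\big(\varphi(x)I-\tfrac12P''(x)\big)\succeq0\qquad(0\le x\le1).\tag{7}$$

Given $a$, define $h$ by $\delta=h^2(\varepsilon\varphi(a)+2\eta)$. Let $Q$ be the quadratic Taylor polynomial of $P_{a,h}$ at $u=0$. Lemma 2 gives $\sum_k p_kQ(t_k)=Q+\frac12\varepsilon h^2P''(a)$, and hence
$$P_{a,h}+\delta I=\sum_kp_k\Big[Q(t_k)+\varepsilon h^2\big(\varphi(a)I-\tfrac12P''(a)\big)+\eta h^2I\Big]+\Big[\eta h^2I+P_{a,h}-Q\Big].$$
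The last bracket is in $\mathcal{NB}$ for small $\delta$, since $\|P_{a,h}-Q\|=O(h^3)$.

For a large constant $C$ and $a\in[C\sqrt\delta,1-C\sqrt\delta]$, every point $a+ht_k$ lies in $[0,1]$. The $k$th bracket is then the matrix (7) at $x=a+ht_k$ and $\tau=\varepsilon h^2$, plus $\eta h^2I+o(h^2)$. It is positive semidefinite for small $\delta$, uniformly in $a$. So $[a,a+h]$ is accepted.

Cross the middle of $[0,1]$ with such steps, and cover the remaining length $O(\sqrt\delta)$ with $O(1)$ intervals by (3). Counting the steps by a Riemann sum gives
$$\limsup_{\delta\to0}\sqrt\delta\,N\le\int_0^1\sqrt{\varepsilon\varphi+2\eta}.$$
The function $\kappa$ is a decreasing limit of continuous functions $\varphi>\kappa$. Letting $\varphi\downarrow\kappa$, $\eta\downarrow0$ and $\varepsilon\downarrow\varepsilon(K)$ finishes the proof. ∎

### 4.3 The best symmetric choice

**Theorem 3.** For every $d\ge3$,
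$$\varepsilon_{\mathcal{SB}}>\frac{3}{25d}\qquad\text{and}\qquad\varepsilon_{\mathcal P}\ge\frac1{4d^2}.$$
As $d\to\infty$, we have $\varepsilon_{\mathcal{SB}}=\frac3{16d}+O(d^{-3/2})$.

*Proof.* We construct a separating functional. Put
$$\alpha=\sqrt d-\tfrac12,\qquad m=\tfrac d2+\alpha-1,\qquad\beta=\frac{m^2}{4(2m+1)}.$$
Let $\xi$ have the $\operatorname{Beta}(\alpha,\alpha)$ distribution, and let $\lambda_i=\mathbb E[\xi^i(1-\xi)^{d-i}]$. These numbers are proportional to $\Gamma(i+\alpha)\Gamma(d-i+\alpha)$. For $0<i<d$,
$$\frac{\lambda_{i-1}\lambda_{i+1}}{\lambda_i^2}=\Big(1+\frac1{i+\alpha-1}\Big)\Big(1+\frac1{d-i+\alpha-1}\Big)\ge\Big(1+\frac1m\Big)^2=\frac{1+4\beta}{4\beta},$$
because the two denominators have mean $m$. For real $y$ and $s=y^2+\beta$, we also have
$$\big((y-1)^2+\beta\big)\big((y+1)^2+\beta\big)=\frac{4\beta s^2+(s-1-4\beta)^2}{1+4\beta}\ge\frac{4\beta}{1+4\beta}\,s^2.$$
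Consequently, for every real $t$, the positive numbers $\mu_i=\lambda_i\big((i-dt)^2+\beta\big)$ satisfy $\mu_{i-1}\mu_{i+1}\ge\mu_i^2$.

It follows that $\sum_i\binom di\mu_ip_i\ge0$ for every $p\in\mathcal{SB}_d^1$ with Bernstein coefficients $p_i$. Indeed, on a generator $x^{i-1}(1-x)^{d-i-1}\big(a(1-x)+bx\big)^2$, the sum equals $a^2\mu_{i-1}+2ab\mu_i+b^2\mu_{i+1}\ge0$. Thus the functional
$$\Lambda(R)=\sum_i\binom di\lambda_i\operatorname{tr}\big(\operatorname{diag}(\beta,1)\,U_iR_iU_i^T\big)$$
is nonnegative on each term $p\,(1,t)^T(1,t)$. By Lemma 1 and continuity, it is nonnegative on $\mathcal{SB}_d^2$.

The weights $\binom di\lambda_i$ sum to one, and under them the mean of $v_i$ is $\mathbb E[\xi(1-\xi)]/d=\alpha/(2d(2\alpha+1))$. Applying $\Lambda$ to $M_{\varepsilon_{\mathcal{SB}}}$ and using (4), we get
$$4d\,\varepsilon_{\mathcal{SB}}\ge\frac{2\alpha}{2\alpha+1}-\frac{4\beta}d=\frac34-\frac1{\sqrt d}+\frac1d-\frac1{4d(d+2\sqrt d-2)}.$$
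The first three terms sum to $\frac12+(\frac12-d^{-1/2})^2$, and the subtracted last term is less than $1/50$. This proves both lower bounds on $\varepsilon_{\mathcal{SB}}$. The matching construction is in Appendix A.

Finally, take $\varepsilon>\varepsilon_{\mathcal P}$ and $p_k,t_k$ from Lemma 2. Put $x=(1-\cos\theta)/2$. The Fejér–Riesz theorem gives $p_k=|q_k(\theta)|^2$, where the frequencies of $q_k$ lie in $[-d/2,d/2]$. The vector $q=(q_k)$ has unit length, so Bernstein's inequality gives $|q'|\le d/2$. Differentiate $\sum(t_k-\frac12)|q_k|^2=x-\frac12$ at $\theta=\pi/2$. Cauchy–Schwarz gives $\frac12\le2\sqrt\varepsilon\,|q'|\le d\sqrt\varepsilon$. ∎

Combining Lemma 1, Theorems 2 and 3, and (5) gives the limit on every symmetric choice.

**Corollary 1.** If $P\in\mathcal P_d^n$ has a moving kernel, then
$$\lim_{\delta\to0}\frac{N_{\mathcal{SB}}(P,\delta)}{N_{\mathcal{NB}}(P,\delta)}=\sqrt{\frac{\varepsilon_{\mathcal{SB}}}{\varepsilon_{\mathcal{NB}}}}>\frac35.$$
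This limit equals $\sqrt3/2+O(d^{-1/2})$. Even $\operatorname{Sep}^n(\mathcal P_d^1)$ needs at least $(1-o(1))L(P)/(2d\sqrt\delta)$ intervals.

For cubics, Example 2 places the best saving between $32\%$ and $40\%$.

**Remark 1.** Polynomial growth does not require $P$ to be singular everywhere. The matrix $P=M_0+x^dE$ has determinant $x^d$ and belongs to $\mathcal{TB}_d^2$. On subintervals of $[0,\delta^{1/d}]$, the difference $(M_0+2\delta I)-(P+\delta I)$ is in $\mathcal{NB}$. The first part of the proof of Theorem 2, applied to $M_0$, shows that intervals accepted by $\mathcal{SB}$ there have length $O(\sqrt\delta)$. Hence $N_{\mathcal{SB}}(P,\delta)=\Omega(\delta^{1/d-1/2})$, while $N_{\mathcal{TB}}(P,\delta)=1$.

## 5 Nonsymmetric blocks

We now allow all the blocks in (2) to vary freely. For $d\ge4$, this also frees the splitting of the diagonal blocks, which [HP, Lemma 4] fixes by weights. For $d=3$, Fact 1 shows that one interval always suffices.

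**Theorem 4.** Let $d\ge4$. Put $\rho=1/6$ if $n=2$, and $\rho=1/4$ if $n\ge3$. Every $P\in\mathcal P_d^n$ satisfies $N_{\mathcal{TB}}(P,\delta)=O(\delta^{-\rho})$ as $\delta\to0$, with a constant depending on $P$. Some $P\in\mathcal P_d^n$ satisfies $N_{\mathcal{TB}}(P,\delta)=\Omega(\delta^{-\rho})$.

*Proof.* For the upper bound, let $Q$ be the cubic Taylor polynomial of $P_{a,h}$. Put $\mu=\|P_{a,h}-Q\|=O(h^4)$. Then $Q+\mu I\in\mathcal P_3^n\subset\mathcal{TB}$ and $P_{a,h}-Q+\mu I\in\mathcal{NB}$. The interval is thus accepted when $\delta\ge2\mu$, which gives $O(\delta^{-1/4})$ intervals for every $n$. The improvement for $n=2$ is proved in Appendix B.

For the lower bound with $n\ge3$, take $P=ww^T$ with $w=(1,x,x^2,0,\dots,0)^T$. Suppose $P_{a,h}+\delta I$ is a sum of terms $b_j^{d-2}\ell\ell^T$. Consider one term, and write $x=a+hu$ and $\ell_1=\alpha+\beta u$. The $u^2$ coefficients of $x\ell_1-\ell_2$ and $x^2\ell_1-\ell_3$ are $h\beta$ and $h^2\alpha+2ah\beta$. These two numbers control $h^2\alpha$ and $h^2\beta$. Since all norms on cubics are equivalent,
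$$h^4\int_0^1b_j^{d-2}\ell_1^2\,du\le C\int_0^1b_j^{d-2}\big[(x\ell_1-\ell_2)^2+(x^2\ell_1-\ell_3)^2\big]\,du,$$
with $C$ depending only on $d$.

Now sum over all terms. The left side becomes $h^4(1+\delta)$. The right side is at most $4C\delta$, because $(x,-1,0,\dots)$ and $(x^2,0,-1,\dots)$ lie in $\ker P(x)$. So every accepted interval has length $O(\delta^{1/4})$.

For $n=2$, take $w=(1,x^2)^T$. The $u^2$ and $u^3$ coefficients of $x^2\ell_1-\ell_2$ are $h^2\alpha+2ah\beta$ and $h^2\beta$. They control $h^3\alpha$ and $h^3\beta$, and the same summation gives $h^6=O(\delta)$. ∎

**Remark 2.** The $\delta^{-1/4}$ bound needs no optimization. It is enough to check that $Q+(\delta-\mu)I$ is positive definite at $u=0$ and nonsingular on $[0,1]$. This is an eigenvalue problem of size $3n$, and the check succeeds whenever $\delta>2\mu$.

## 6 Conclusion

The geometric mean test of [HP] is valid for scalars but not for matrices. When the kernel moves, any repair with symmetric blocks in (2) keeps the order $\delta^{-1/2}$, and Theorem 3 determines the best constant asymptotically in the degree. Nonsymmetric blocks lower the worst-case exponent.

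We have not computed $\varepsilon_{\mathcal{SB}}$ exactly for finite $d$. When $L(P)=0$, Theorem 2 gives only $o(\delta^{-1/2})$. That case includes the simultaneously diagonalizable matrices in the experiments of [HP], so our percentages do not apply to those experiments. It would also be useful to have a closed formula for the blocks that attains the $\delta^{-1/4}$ rate.

## Appendix A. An asymptotically optimal symmetric certificate

We show that $\varepsilon_{\mathcal{SB}}\le\frac3{16d}+O(d^{-3/2})$. All implied constants in this appendix are absolute. Put
$$\theta=\sqrt{12/d},\qquad\tau=\sqrt{3d/16},\qquad y_k=\frac kd\Big(1-\frac kd\Big),\qquad g_k=d\,y_k^2\quad(0\le k\le d),$$
and $g_{-1}=g_{d+1}=0$. Let $\sigma_k=\sqrt{k(d-k)/((k+1)(d-k+1))}$. For $0<k<d$, the polynomials
$$q_k^\pm=e^{\mp\theta}b_{k-1}^d-2\sigma_kb_k^d+e^{\pm\theta}b_{k+1}^d$$
are $x^{k-1}(1-x)^{d-k-1}$ times a square. With $w_k^\pm=(1,(k\pm\tau)/d)^T$, it follows that
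$$S=\sum_{k=1}^{d-1}\frac{g_k}2\sum_\pm q_k^\pm\,w_k^\pm(w_k^\pm)^T\in\mathcal{SB}_d^2.$$

Let $G^{(i)}=U_iS_iU_i^T$. Since $U_iw_k^\pm=(1,k-i\pm\tau)^T$, its entries are
$$\begin{aligned}
G^{(i)}_{11}&=(g_{i+1}+g_{i-1})\cosh\theta-2\sigma_ig_i,\\
G^{(i)}_{12}&=(g_{i+1}-g_{i-1})(\cosh\theta-\tau\sinh\theta),\\
G^{(i)}_{22}&=\tau^2G^{(i)}_{11}+(g_{i+1}+g_{i-1})(\cosh\theta-2\tau\sinh\theta).
\end{aligned}$$
Uniformly for $0\le i\le d$,
$$g_{i+1}+g_{i-1}=2g_i+O(1/d),\qquad g_{i+1}-g_{i-1}=O(1),\qquad2(1-\sigma_i)g_i=y_i+O(1/d).$$
The last estimate is trivial for $i=0,d$. Otherwise $\sigma_i=(1+r)^{-1/2}$ with $r=(d+1)/(d^2y_i)$, so $2(1-\sigma_i)=r+O(r^2)$, and $g_ir^2=O(1/d)$.

We also have $\cosh\theta=1+6/d+O(d^{-2})$ and $\tau\sinh\theta=3/2+O(1/d)$. Writing $y=y_i\le1/4$, we obtain
$$G^{(i)}_{11}=12y^2+y+O(1/d),\qquad G^{(i)}_{12}=O(1),\qquad G^{(i)}_{22}=d\Big(\frac{3y}{16}-\frac{7y^2}4\Big)+O(1).$$
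Now $12y^2+y\le1$ and $d^2v_i=dy+O(1)$. Furthermore,
$$\frac3{16}-y-\Big(\frac{3y}{16}-\frac{7y^2}4\Big)=\frac{(1-4y)(3-7y)}{16}\ge0.$$

Take $\varepsilon=\frac3{16d}+Cd^{-3/2}$ and $R=M_\varepsilon-(1-d^{-1/2})S$. By (4), the diagonal entries of $U_iR_iU_i^T$ are at least $d^{-1/2}-O(1/d)$ and $(C-O(1))\sqrt d$. Its off-diagonal entry is $O(1)$. For a large absolute constant $C$ and all large $d$, each of these matrices is positive definite. Hence $R\in\mathcal{NB}$, and $M_\varepsilon\in\mathcal{SB}$. ∎

## Appendix B. The upper bound for $2\times2$ matrices

Put $\ell=(1,u)^T$ and $z=(-u,1)^T$, so that $M_0=\ell\ell^T$. The first lemma absorbs small perturbations of $M_0$.

**Lemma 3.** There are $c,C>0$, depending only on $d$, with the following property. Let $R$ be a symmetric $2\times2$ polynomial matrix of degree at most $d$, and let $\tilde E$ be a constant symmetric matrix. Suppose that $\|R-M_0\|$, $\|\tilde E-E\|$ and $\eta>0$ are at most $c$. If $|Rz|\le\eta$ and $|z^TRz|\le\eta^2$ on $[0,1]$, then $R+C\eta^2\tilde E\in\mathcal{TB}_d^2$.

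*Proof.* The kernel of the linear map $R\mapsto z^TRz$ consists of the matrices $\ell e^T+e\ell^T$ with $\deg e\le d-1$. To see this, take $e=(R_{11}/2,\,R_{12}-uR_{11}/2)^T$. The kernel of $R\mapsto Rz$ consists of the matrices $g\ell\ell^T$ with $\deg g\le d-2$, and it lies in the first kernel.

Each map is bounded below modulo its kernel. Applying this to the two maps in turn gives
$$R=g\ell\ell^T+\ell e^T+e\ell^T+O(\eta^2),\qquad e=O(\eta),\quad g=1+O(c).$$
Write $g-C\eta^2=\sum_j g_jb_j^{d-2}$ with constants $g_j$. Write $e=\sum_j b_j^{d-2}e_j$ with affine vectors $e_j=O(\eta)$. If every $g_j\ge1/2$, completing squares gives
$$R+C\eta^2\tilde E=\sum_jg_jb_j^{d-2}\Big(\ell+\frac{e_j}{g_j}\Big)\Big(\ell+\frac{e_j}{g_j}\Big)^T+C\eta^2(M_0+\tilde E)+O(\eta^2),$$
with an implied constant independent of $C$. By (4), the coefficients of $M_0+E=M_1$ are positive definite. For small $c$, those of $M_0+\tilde E$ are therefore uniformly positive definite. Choose $C$ so large that the last two terms sum to an element of $\mathcal{NB}$. Then decrease $c$ to ensure $g_j\ge1/2$. ∎

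**Lemma 4.** Let $P=G\,(1,f)^T(1,f)$ be a polynomial matrix of degree at most $d$ on $[1,2]$. Suppose that $G\ge c_1$ and $|f'|\ge c_1$ for some $c_1>0$, and that $G$ and $f$ have $C^3$ norm at most $C_1$. Then $[1,2]$ has a partition into $O(1+\delta^{-1/6})$ intervals on which $\mathcal{TB}$ accepts $P+\delta E$. The constant depends only on $d,c_1,C_1$.

*Proof.* On $[a,a+h]$, put $\Delta=f(a+hu)-f(a)$ and $\mu=f''(a)/(2f'(a)^2)$. Let
$$W=\begin{pmatrix}1-\mu f(a)&\mu\\-f(a)/(hf'(a))&1/(hf'(a))\end{pmatrix}.$$
This invertible matrix sends $(1,f(a+hu))^T$ to $(1+\mu\Delta)(1,F)^T$, where
$$F=\frac{\Delta}{hf'(a)(1+\mu\Delta)}=u+O(h^2).$$
The term of order $h$ cancels by the choice of $\mu$. Hence
$$R=G(a)^{-1}WP_{a,h}W^T=(1+O(h))\,(1,F)^T(1,F)$$
satisfies $\|R-M_0\|=O(h)$, $|Rz|=O(h^2)$ and $|z^TRz|=O(h^4)$. Also $WEW^T=(hf'(a))^{-2}\tilde E$ with $\tilde E=E+O(h)$.

For $h$ below a fixed constant, apply Lemma 3 with $\eta=O(h^2)$ and undo the congruence. This gives $P_{a,h}+C'h^6E\in\mathcal{TB}$. It remains to take $C'h^6\le\delta$. ∎

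*Proof of the upper bound in Theorem 4 for $n=2$.* By Fact 1, we may divide $\delta$ among finitely many terms and take a common refinement of their partitions. So assume $P=\omega ww^T$. By compactness, it suffices to handle a one-sided neighborhood in $[0,1]$ of each point $x_0$. Use the coordinate $s=|x-x_0|$ there.

Suppose first that $w_1$ and $w_2$ are linearly independent polynomials. After an orthogonal change of basis, $w_2$ vanishes to higher order at $x_0$ than $w_1$. Then
$$\omega w_1^2=s^\alpha G_0(s),\qquad w_2/w_1=s^\beta f_0(s),$$
where $\alpha\ge0$, $\beta\ge1$, the functions $G_0,f_0$ are analytic near $0$, $G_0(0)>0$, and $f_0(0)\ne0$.

On $s\in[r,2r]$, write $s=r\xi$ and $D=r^{\alpha/2}\operatorname{diag}(1,r^\beta)$. Then
$$P+\delta E=D\big(P^{(r)}(\xi)+\delta r^{-\alpha-2\beta}E\big)D,$$
where $P^{(r)}$ has the form in Lemma 4, with $G=\xi^\alpha G_0(r\xi)$ and $f=\xi^\beta f_0(r\xi)$. The hypotheses of that lemma hold uniformly for $r\le r_0$, for some $r_0\in(0,1)$. Since $I\succeq E$, the interval $[r,2r]$ needs $O(1+\delta^{-1/6}r^{1/3})$ pieces for $P+\delta I$.

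Sum over $r=r_0,r_0/2,r_0/4,\dots$ until the remaining interval at $x_0$ is short enough for (3). The total is $O(\log(1/\delta)+\delta^{-1/6})=O(\delta^{-1/6})$.

If $w_1$ and $w_2$ are dependent, then $P=Gvv^T$ for a constant vector $v$ and a nonnegative polynomial $G$, which we may assume nonzero. On each $[r,2r]$, the rescaled $G$ is uniformly positive and has uniformly bounded coefficients. So $O(1)$ pieces suffice for $\mathcal{NB}$ on each such interval, and the total is $O(\log(1/\delta))$. ∎
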